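\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title[Estimating the period of a fractional OU process]{Estimating the period of a fractional Ornstein Uhlenbeck process with non-smooth periodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the period of a fractional Ornstein Uhlenbeck process with periodic mean and Hurst parameter $H>1/2$. We find the rates and limit laws of the least squares and maximum likelihood estimators and show that the rate of the latter is optimal. If the mean function has jumps, long range dependence makes the rate faster, namely $T^{(3-2H)/(2-2H)}$ instead of $T^2$. If it has singularities of order $\kappa\in[0,1)$, least squares attains the optimal rate if and only if $\kappa\notin[1-H,H]$. We also construct an estimator with the optimal rate when the other drift parameters are unknown.
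\end{abstract}
\maketitle

{\bf key words:} fractional Ornstein Uhlenbeck process, unknown period, jumps and cusps, least squares estimator, optimal rate

\section{Introduction}

A simple model for data showing seasonality, mean reversion and long memory is
\begin{equation}\label{SDE}
dX_t=\big(L(\lambda t)-\alpha X_t\big)dt+\sigma dB^H_t,\qquad L=\mu_0+\sum_{i=1}^p\mu_i\varphi_i .
\end{equation}
Here $B^H$ is a two-sided fractional Brownian motion with $H\in(1/2,1)$, $\alpha$ and $\sigma$ are positive, and the $\varphi_i$ are bounded $2\pi$-periodic functions. The drift then has period $\nu=2\pi/\lambda$. Dehling, Franke and Woerner \cite{DFW} estimated $\theta=(\mu_0,\dots,\mu_p,\alpha)$ by least squares. Their results were extended, and their limit covariance corrected, in \cite{BEV}, and the non-ergodic case is treated in \cite{SW}. In these papers the period is known.

We ask whether least squares is still a good method when the period itself has to be estimated. Since the $\varphi_i$ are only bounded, they may be seasonal indicators or have sharp peaks, and such singularities carry most of the information on the period. For Brownian noise least squares coincides with maximum likelihood, and the rate is $T^{3/2}$ for smooth $L$ and $T^2$ for $L$ with jumps (cf.\ \cite{IH}, \cite{HK}). For $H>1/2$ the answer turns out not to be monotone in the regularity of $L$. Least squares has the optimal rate for rough and for smooth mean functions, and misses it on an intermediate range of regularities of length $2H-1$.

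We observe $X$ on $[0,T]$ and let $T\to\infty$. The initial value is independent of $B^H$ and its law does not depend on the parameters. The true frequency $\lambda_0$ is an interior point of $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$. Results on $\lambda$ carry over to $\nu$ by the delta method. We take $H$, $\sigma$ and the $\varphi_i$ as known and put
$$ d:=H-\tfrac12,\qquad \tau^2:=\sigma^2\Gamma(2H+1)\sin(\pi H). $$
The $\varphi_i$ are linearly independent with mean zero, and $L$ is not constant. We denote the Fourier coefficients of $L$ by $c_k$ and those of $\varphi_i$ by $\hat\varphi_i(k)$. The following assumption is in force throughout.

\medskip
\noindent{\bf (A)} There is $\beta>d$ with $\sum_{|k|>K}|\hat\varphi_i(k)|^2=O(K^{-2\beta})$ for all $i$. If $\beta\le 1+d$, then moreover $\sum_{|k|>K}|c_k|^2\sim AK^{-2\beta}$ for some $A>0$.
\medskip

The main examples are jumps and cusps. Let $0\le\kappa<1$, where $\kappa=0$ stands for a jump. Suppose that each $\varphi_i$, and hence $L$, is a finite sum of smoothly localized terms $a_j(x-x_j)_+^\kappa+b_j(x-x_j)_-^\kappa$ at distinct points of the circle, plus a function with Fourier coefficients $O(k^{-2})$. With the $a_j,b_j$ belonging to $L$ we have
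$$ c_k=\frac{\Gamma(\kappa+1)}{2\pi}\sum_je^{-ikx_j}\big(a_j(ik)^{-\kappa-1}+b_j(-ik)^{-\kappa-1}\big)+O(k^{-2}). $$
By partial summation, products of terms with different $j$ are negligible in $\sum_{|k|>K}|c_k|^2$. So (A) holds with
\begin{equation}\label{cusp}
\beta=\kappa+\frac12,\qquad A=\frac{\Gamma(\kappa+1)^2}{2\pi^2(2\kappa+1)}\sum_j\big(a_j^2+b_j^2-2a_jb_j\cos\pi\kappa\big),
\end{equation}
as soon as one of the singularities is actually present in $L$.

The paper is organized as follows. In section 2 we compute distances between periodic functions with nearby frequencies. The estimators are introduced in section 3. Sections 4 and 5 contain their rates and limit laws. In section 6 we prove lower bounds and determine when least squares has the optimal rate.

\section{Some preliminary facts on periodic functions and on the model}

Let $|s|<1/2$. For $g\in L^2(\R)$ with compact support, $D^sg$ has Fourier transform $|\xi|^s\hat g(\xi)$, and $\|g\|_s:=\|D^sg\|_{L^2(\R)}$. The corresponding scalar product is $\langle\cdot,\cdot\rangle_s$, and we omit the index if $s=0$. Functions on $[0,T]$ are extended by zero. The isometry for Wiener integrals (cf.\ \cite{PT}) reads
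\begin{equation}\label{iso}
\E\Big(\sigma\int\psi\,dB^H\Big)^2=\tau^2\|\psi\|_{-d}^2 .
\end{equation}
For a real $2\pi$-periodic, locally square integrable function $P$ with Fourier coefficients $p_k$, the function $D^sP$ has coefficients $|k|^sp_k$, $k\ne0$. We put $P_\lambda(t):=\ind_{[0,T]}(t)P(\lambda t)$ and
$$ |P|_s^2:=\sum_{k\ne0}|k|^{2s}|p_k|^2,\qquad w^P_s(\eta)^2:=\sum_{k\neq0}|k|^{2s}|p_k|^2q(k\eta), $$
where
\begin{equation}\label{q}
q(y):=\int_0^1|e^{iyx}-1|^2dx=2\Big(1-\frac{\sin y}{y}\Big)\asymp\min(1,y^2).
\end{equation}
We use $|P|_s$ for all real $s$, and we abbreviate
$$ w_s:=w_s^L,\qquad \gamma_s:=\min(\beta-s,1). $$
Positive constants $c,C$ may change from line to line. They depend neither on $T\ge2$ nor on frequencies in $\Lambda$.

\begin{proposition}\label{Abel}
Let $-1/2<s\le d$. As $\eta\downarrow0$,
$$ w_s(\eta)^2\sim\begin{cases}
\dfrac{2\pi\beta A}{\Gamma(2\gamma_s+2)\sin(\pi\gamma_s)}\,\eta^{2\gamma_s}&\text{if }\beta-s<1,\\[2ex]
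\frac23\beta A\,\eta^2\log(1/\eta)&\text{if }\beta-s=1,\\[1ex]
\frac13|L|_{s+1}^2\,\eta^2&\text{if }\beta-s>1.
\end{cases} $$
Moreover $w_s^{\varphi_i}\le Cw_s$ on $\R$.
\end{proposition}
\begin{proof}
If $\beta-s>1$, then $|L|_{s+1}<\infty$ and dominated convergence applies. Otherwise let $F(K):=\sum_{|k|>K}|c_k|^2\le C\min(1,K^{-2\beta})$ and $g(y):=y^{2s}q(y)$. Then $|g'(y)|\le C\min(y^{2s+1},y^{2s-1})$, and Fubini's theorem gives
$$ w_s(\eta)^2=\eta^{-2s}\int_0^\infty g'(y)F(y/\eta)\,dy . $$
For $\beta-s<1$, dominated convergence shows that $\eta^{-2\gamma_s}w_s(\eta)^2$ tends to
$$ A\int_0^\infty g'(y)y^{-2\beta}dy=2\beta A\int_0^\infty q(y)y^{-2\gamma_s-1}dy, $$
which is the stated constant. For $\beta-s=1$ the ranges $y<\eta$ and $y>1$ contribute $O(\eta^2)$. On the remaining range we use $g'(y)\sim\frac23\beta y^{2\beta-1}$ as $y\downarrow0$.

The same computations give upper bounds of the same order for $w_s^{\varphi_i}$. Away from $\eta=0$ these functions are bounded and $w_s$ is bounded below, by (\ref{q}).
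\end{proof}

Thus $w_s$ is regularly varying at zero with index $\gamma_s$. We will use Potter's bounds (\cite{BGT}, Theorem 1.5.6) in the following form: if $v$ is positive and continuous on $(0,\infty)$ and regularly varying at zero with index $\gamma>0$, then $v(x)/v(y)\le C(x/y)^{\gamma/2}$ for $0<x\le2y\le4$.

Next we show that $D^s$ almost commutes with cutting off a periodic function. It is essential that the error does not grow with the length of the interval.

\begin{proposition}\label{Comm}
Let $|s|<1/2$ and let $P$ have mean zero and $|P|_s<\infty$. For all bounded intervals $I$ and all $\lambda\in\Lambda$,
$$ \big\|D^s\big(\ind_IP(\lambda\,\cdot)\big)-\lambda^s\ind_I(D^sP)(\lambda\,\cdot)\big\|\le C|P|_s, $$
where $C$ depends only on $s$ and $\Lambda$.
\end{proposition}
\begin{proof}
By scaling and approximation we may assume that $\lambda=1$ and that $P$ is a trigonometric polynomial. The function on the left has Fourier transform $\sum_kp_k(|\xi|^s-|k|^s)\hat\ind_I(\xi-k)$, and $|\hat\ind_I(\xi-k)|\le2/\big||\xi|-|k|\big|$. For $u>0$ we have
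$$ \frac{|u^s-1|}{|u-1|}\le Cu^{-1/2}\min(u,1/u)^{1/2-|s|}. $$
Take $u=|\xi/k|$ and write $\omega(\xi,k):=\min(|\xi/k|,|k/\xi|)^{1/2-|s|}$. The squared modulus of the Fourier transform is at most
$$ C\Big(\sum_{k\ne0}\frac{|k|^s|p_k|\,\omega(\xi,k)}{|\xi k|^{1/2}}\Big)^2\le C\sum_{k\ne0}\frac{\omega(\xi,k)}{|k|}\ \sum_{k\neq0}|k|^{2s}|p_k|^2\frac{\omega(\xi,k)}{|\xi|}. $$
The first sum on the right is bounded in $\xi$, and $\int\omega(\xi,k)|\xi|^{-1}d\xi$ is a finite constant. Plancherel's theorem gives the claim.
\end{proof}

This reduces the computation of fractional distances to one in $L^2$.

\begin{proposition}\label{Dist}
Let $s$ and $P$ be as in Proposition \ref{Comm}, let $\lambda,\lambda'\in\Lambda$, and put $\eta:=T(\lambda-\lambda')$ and $\Delta^P:=P_\lambda-P_{\lambda'}$. Then the following holds, with $C$ independent of $P$.
\begin{enumerate}
\item[(i)] $\|P_\lambda\|_s\le C\sqrt T|P|_s$ and $\|\Delta^P\|_s\le C\sqrt T\,w_s^P(\eta)$.
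\item[(ii)] If $|\eta|\le1$, then $\|D^s\Delta^P-(\lambda')^s\Delta^{D^sP}\|\le Cw_s^P(\eta)$.
\item[(iii)] If $s\le d$, then $\|\Delta^L\|_s\sim(\lambda')^s\sqrt T\,w_s(\eta)$ as $T\to\infty$, uniformly in $\lambda,\lambda'$ with $0<|\eta|\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For periodic $P,Q$ let $(P,Q):=\frac1{2\pi}\int_0^{2\pi}PQ$. Splitting an interval $I$ into full periods and a remainder gives
\begin{equation}\label{aver}
\int_IP(\lambda t)Q(\lambda t)\,dt=|I|\,(P,Q)+O(|P|_0|Q|_0)
\end{equation}
for functions of mean zero. Together with Proposition \ref{Comm} this proves the first bound in (i). The second follows for $|\eta|>1$, where $w_s^P(\eta)\asymp|P|_s$.

Now let $0<|\eta|\le1$ and $K\ge1$. Write $P=P^{\rm lo}+P^{\rm hi}$, where $P^{\rm lo}$ consists of the harmonics $|k|\le K/|\eta|$, and put $Q^y(x):=\eta\,(P^{\rm lo})'(x+\eta y)$. Since $\lambda t=\lambda't+\eta t/T$, we have
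\begin{equation}\label{super}
\Delta^{P^{\rm lo}}=\int_0^1\ind_{[yT,T]}\,Q^y(\lambda'\,\cdot)\,dy,
\end{equation}
and likewise with $D^sP^{\rm lo}$ and $D^sQ^y$. From (\ref{q}) we get
$$ |Q^y|_s=|\eta|\,|P^{\rm lo}|_{s+1}\le CKw_s^P(\eta),\qquad |P^{\rm hi}|_s\le Cw_s^P(\eta). $$
For (ii) take $K=1$. We apply Proposition \ref{Comm} under the integral in (\ref{super}), and separately to $P^{\rm hi}_\lambda$ and $P^{\rm hi}_{\lambda'}$. Replacing the resulting factor $\lambda^s$ by $(\lambda')^s$ costs only $O(T^{-1/2}|P^{\rm hi}|_s)$. This proves (ii).

For general $K$, formulas (\ref{super}) and (\ref{aver}) yield
\begin{align*}
\|\Delta^{P^{\rm lo}}\|^2&=T\int_0^1\!\!\int_0^1\big(1-\max(y,z)\big)(Q^y,Q^z)\,dy\,dz+O\big(K^2w_0^P(\eta)^2\big)\\
&=T\int_0^1\big|P^{\rm lo}(\cdot+\eta x)-P^{\rm lo}\big|_0^2\,dx+O\big(K^2w_0^P(\eta)^2\big).
\end{align*}
The last integral equals $w_0^{P^{\rm lo}}(\eta)^2$. We take square roots and add $P^{\rm hi}$ by the triangle inequality. Applying the result to $D^sP$ and using (ii), we obtain
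$$ \Big|\|\Delta^P\|_s-(\lambda')^s\sqrt T\,w_s^P(\eta)\Big|\le CKw_s^P(\eta)+C\sqrt T\,|P^{\rm hi}|_s . $$
The choice $K=1$ completes (i). For $P=L-\mu_0$, summing (A) over dyadic blocks and using Proposition \ref{Abel} gives $|P^{\rm hi}|_s\le C(|\eta|/K)^{\beta-s}\le CK^{-(\beta-s)}w_s(\eta)$. Hence $K=T^{1/4}$ proves (iii).
\end{proof}

Finally we need the structure of the solution of (\ref{SDE}). As in \cite{DFW} and \cite{CKM},
\begin{equation}\label{dec}
X_t=h(\lambda_0t)+Z_t+Ye^{-\alpha t}.
\end{equation}
Here $Y$ is a random variable, $h$ has the absolutely summable Fourier coefficients $h_k=c_k/(\alpha+ik\lambda_0)$, and $Z$ is a centered stationary Gaussian process with spectral density
$$ f_\alpha(\xi)=\frac{\tau^2|\xi|^{-2d}}{2\pi(\alpha^2+\xi^2)} . $$

\begin{proposition}\label{Path}
For $0\le s<1/2$ the path $X^T:=\ind_{[0,T]}X$ satisfies $\|X^T\|_s=O_P(\sqrt T)$.
\end{proposition}
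\begin{proof}
By scaling $\|\ind_{[0,T]}\|_s=CT^{1/2-s}$, so Proposition \ref{Dist}(i) bounds the periodic term in (\ref{dec}). The Fourier transform of $\ind_{[0,T]}e^{-\alpha t}$ is at most $2/|\alpha+i\xi|$ in modulus, so the last term contributes $O_P(1)$. Since $|\xi+\xi'|^{2s}\le|\xi|^{2s}+|\xi'|^{2s}$,
$$ \E\|\ind_{[0,T]}Z\|_s^2=\int f_\alpha(\xi)\|\ind_{[0,T]}e^{i\xi\cdot}\|_s^2\,d\xi\le\int f_\alpha(\xi)\big(|\xi|^{2s}T+CT^{1-2s}\big)d\xi, $$
which is $O(T)$.
\end{proof}

\section{The estimators and their motivation}

The discretization argument of \cite{DFW} leads us to maximize the least squares contrast
\begin{equation}\label{LS}
\int_0^TL(\lambda t)\,(dX_t+\alpha X_tdt)-\frac12\int_0^TL(\lambda t)^2dt .
\end{equation}
The likelihood has the same form with a different scalar product. Let $\mathcal H$ be the completion of $L^2[0,T]$ under $\|\cdot\|_{-d}$. If $g\in L^2[0,T]$ and $\|g\|_d<\infty$, then $|\langle\psi,g\rangle|\le\|\psi\|_{-d}\|g\|_d$. So the pairing extends to $\psi\in\mathcal H$, and there is a unique $g^*\in\mathcal H$ with
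\begin{equation}\label{Riesz}
\langle\psi,g^*\rangle_{-d}=\langle\psi,g\rangle\quad(\psi\in\mathcal H),\qquad\|g^*\|_{-d}\le\|g\|_d .
\end{equation}
By (\ref{iso}) and the Cameron--Martin theorem, the law of $\int_0^\cdot g\,dt+\sigma B^H$ on $[0,T]$ has the density
\begin{equation}\label{CM}
y\mapsto\exp\Big(\tau^{-2}\Big(\int g^*dy-\frac12\|g^*\|_{-d}^2\Big)\Big)
\end{equation}
with respect to the law of $\sigma B^H$.

We treat both methods at once, by means of an operator $\W$ and two indices $m,n$:
$$ \begin{array}{lll}
\text{least squares (LS):}&\W g:=g,&(m,n):=(0,-d),\\
\text{maximum likelihood (ML):}&\W g:=g^*,&(m,n):=(d,d).
\end{array} $$
In both cases $[g_1,g_2]:=\langle\W g_1,g_2\rangle$ is a scalar product. Define
$$ M_T(\lambda,\theta):=\int\W L_\lambda\,dX+\alpha[L_\lambda,X^T]-\frac12[L_\lambda,L_\lambda]. $$
For LS this is (\ref{LS}). For ML, (\ref{CM}) applied to $X_t-X_0+\alpha\int_0^tX_sds$ shows that $\tau^{-2}M_T(\cdot,\theta)$ is the exact log-likelihood of $\lambda$. All stochastic integrands are deterministic, so that no divergence integral occurs and $M_T$ is a function of the observed path. Indeed, for step functions $\psi$ we have
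$$ \int\psi\,dX=\langle\psi,L_{\lambda_0}-\alpha X^T\rangle+\sigma\int\psi\,dB^H, $$
and the right hand side extends to $\mathcal H$ continuously in probability.

The function $M_T$ is a polynomial in $\theta$. We insert any $\tilde\theta$ with the following property.

\medskip
\noindent{\bf (P)} $\tilde\mu_0-\mu_0=O_P(T^{H-1})$, and $\tilde\alpha-\alpha$ and $\tilde\mu_i-\mu_i$ $(1\le i\le p)$ are $O_P(T^{-1/2})$.
\medskip

If $\theta$ is known we take $\tilde\theta=\theta$. Otherwise Proposition \ref{Pilot} below provides $\tilde\theta$. The estimators $\hat\lambda^{LS}$ and $\hat\lambda^{ML}$ are the smallest maximizers of the respective $M_T(\cdot,\tilde\theta)$ over $\Lambda$. In the ML case we also consider the posterior mean
$$ \lambda^*:=\int_\Lambda\lambda\,e^{M_T(\lambda,\tilde\theta)/\tau^2}d\lambda\Big/\int_\Lambda e^{M_T(\lambda,\tilde\theta)/\tau^2}d\lambda . $$
We use versions which are continuous in $\lambda$. They exist by Kolmogorov's criterion and part (i) of the next proposition.

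\begin{proposition}\label{Both}
Let $P$ be $L-\mu_0$ or one of the $\varphi_i$, and let $\eta,\Delta^P$ be as in Proposition \ref{Dist}. Fix $d'\in(d,1/2)$ and put $n':=n-(d'-d)$. For both methods the following holds.
\begin{enumerate}
\item[(i)] $\|\W\Delta^P\|_{-d}\le C\sqrt T\,w_n(\eta)$ and $[\Delta^P,\Delta^P]\le CTw_m(\eta)^2$.
\item[(ii)] Uniformly for $0<|\eta|\le1$,
$$ \|\W\Delta^L\|_{-d}\sim(\lambda')^n\sqrt T\,w_n(\eta),\qquad[\Delta^L,\Delta^L]\sim(\lambda')^{2m}Tw_m(\eta)^2 . $$
\item[(iii)] If $|\eta|\le1$, $r\in L^2[0,T]$ and $\|r\|_{d'}<\infty$, then
$$ |[\Delta^P,r]|\le Cw_n(\eta)\|r\|_d+C\sqrt T\,w_{n'}(\eta)\|r\|_{d'} . $$
\end{enumerate}
\end{proposition}
\begin{proof}
For LS everything follows from Propositions \ref{Abel} and \ref{Dist} and the inequality $|\langle\Delta^P,r\rangle|\le\|\Delta^P\|_{-d'}\|r\|_{d'}$. For ML we have $[g,g]=\|g^*\|_{-d}^2\le\|g\|_d^2$, which gives (i).

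For (ii) and (iii) in the ML case, first let $P$ be any trigonometric polynomial of mean zero and $|\eta|\le1$. Write $\Delta=\Delta^P$. We approximate $\Delta^*$ by
$$ \psi:=(\lambda')^{2d}\Delta^{D^{2d}P}\in L^2[0,T]. $$
By Proposition \ref{Dist}(ii), both $D^d\Delta$ and $D^{-d}\psi$ lie within $Cw_d^P(\eta)$ of $(\lambda')^d\Delta^{D^dP}$ in $L^2(\R)$. Hence (\ref{Riesz}) gives
\begin{align*}
\|\Delta^*-\psi\|_{-d}^2&\le\|\Delta\|_d^2-2\langle\psi,\Delta\rangle+\|\psi\|_{-d}^2\\
&=\|D^d\Delta-D^{-d}\psi\|^2\le Cw_d^P(\eta)^2 .
\end{align*}
Consequently $\big|\|\Delta^*\|_{-d}-\|\Delta\|_d\big|\le Cw_d^P(\eta)$. Since $\|\psi\|_{-d'}\le C\sqrt T\,w^P_{2d-d'}(\eta)$ by Proposition \ref{Dist}(i), we also get
$$ |\langle\Delta^*,r\rangle|\le Cw_d^P(\eta)\|r\|_d+C\sqrt T\,w^P_{2d-d'}(\eta)\|r\|_{d'} . $$
These two inequalities do not involve $\psi$. By Proposition \ref{Dist}(i) they pass from Fourier partial sums to every $P$ with $|P|_d<\infty$. Propositions \ref{Abel} and \ref{Dist}(iii) now yield (ii) and (iii).
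\end{proof}

We next represent the contrast in terms of the local parameter $\eta\in E_T:=T(\Lambda-\lambda_0)$. Let $\tilde L:=\tilde\mu_0+\sum_i\tilde\mu_i\varphi_i$ and
$$ \Delta^P_\eta:=P_{\lambda_0+\eta/T}-P_{\lambda_0},\qquad G_i(\eta):=\sigma\int\W\Delta_\eta^{\varphi_i}\,dB^H . $$

\begin{proposition}\label{Rep}
Under {\rm(P)}, the process $\M(\eta):=M_T(\lambda_0+\eta/T,\tilde\theta)-M_T(\lambda_0,\tilde\theta)$ satisfies
\begin{equation}\label{rep}
\M(\eta)=\sum_{i=1}^p\tilde\mu_iG_i(\eta)+[\Delta_\eta^{\tilde L},r]-\frac12[\Delta_\eta^{\tilde L},\Delta_\eta^{\tilde L}],
\end{equation}
where $r:=L_{\lambda_0}-\tilde L_{\lambda_0}+(\tilde\alpha-\alpha)X^T$. For $d\le s<1/2$ we have $\|r\|_s=O_P(1)$.
\end{proposition}
\begin{proof}
Insert $dX+\tilde\alpha X\,dt=(\tilde L_{\lambda_0}+r)dt+\sigma dB^H$ and expand the squares. The constant part of $r$ has norm $O_P(T^{H-1}T^{1/2-s})=O_P(T^{d-s})$. The other parts are $O_P(1)$ by Propositions \ref{Dist}(i) and \ref{Path}.
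\end{proof}

It remains to find $\tilde\theta$ without knowing the period. If $\mu$ is unknown, some condition must prevent the confusion of $\lambda_0$ with its multiples. We assume that the first harmonic is present. The first step below is the classical periodogram method (cf.\ \cite{Ha}).

\begin{proposition}\label{Pilot}
There is an estimator $\tilde\theta$, depending on neither $\theta$ nor $\lambda_0$, which satisfies {\rm(P)} whenever $c_1\ne0$.
\end{proposition}
\begin{proof}
\emph{The frequency.} Put $J(x):=T^{-1}\int_0^Te^{-ixt}X_tdt$ and $\Psi(y):=\int_0^1e^{-iyv}dv$. The function $\Psi$ and each of its derivatives are $O(\min(1,1/|y|))$. By (\ref{dec}),
$$ J(x)=\sum_kh_k\Psi\big(T(x-k\lambda_0)\big)+J_Z(x)+J_Y(x), $$
where $J_Y$ and its derivative are uniformly $O_P(1/T)$. The density $f_\alpha$ is integrable, and bounded outside every neighbourhood of zero. So for $j=0,1,2$ and $x$ in a compact subset of $(0,\infty)$,
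$$ \E|T^{-j}J_Z^{(j)}(x)|^2=\int f_\alpha(\xi)\big|\Psi^{(j)}(T(x-\xi))\big|^2d\xi\le C/T . $$
By Sobolev's inequality on $[-k,k]$ it follows that, for fixed $k\ge1$,
\begin{equation}\label{Jloc}
J(k\lambda_0+y/T)=h_k\Psi(y)+O_P(T^{-1/2})\quad\text{in }C^1[-k,k].
\end{equation}
By Dudley's entropy bound (\cite{VW}, Corollary 2.2.8) it also follows that
$$ J(x)=h_1\Psi(T(x-\lambda_0))+O_P\big(\sqrt{T^{-1}\log T}\big) $$
uniformly on $[\lambda_-,\lambda_0+\lambda_-/2]$.

Let $\lambda^\circ$ be the smallest $x\in\Lambda$ with $|J(x)|\ge T^{-1/4}$, or $\lambda_+$ if there is none. Let $\tilde\lambda$ maximize $|J|$ on $[\lambda^\circ,\lambda^\circ+\lambda_-/2]$. As $h_1\neq0$, the last display shows that $\lambda_0-CT^{-3/4}\le\lambda^\circ\le\lambda_0$ with probability tending to one, and then that $y:=T(\tilde\lambda-\lambda_0)\to0$ in probability. Now (\ref{Jloc}) gives
$$ 0\le|J(\tilde\lambda)|^2-|J(\lambda_0)|^2\le-cy^2+|y|\,O_P(T^{-1/2}). $$
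Therefore $\tilde\lambda-\lambda_0=O_P(T^{-3/2})$.

\emph{The parameter $\alpha$.} We remove the mean by seasonal differencing. Let $\nu:=2\pi/\lambda_0$, $\tilde\nu:=2\pi/\tilde\lambda$ and
$$ S(v):=T^{-1/2}\|X^T(\cdot+v)-X^T\|,\qquad V(a,v):=\int|e^{iv\xi}-1|^2f_a(\xi)\,d\xi . $$
By Plancherel's theorem and Proposition \ref{Path},
$$ |S(\tilde\nu)-S(\nu)|\le2|\tilde\nu-\nu|^{1/3}T^{-1/2}\|X^T\|_{1/3}=O_P(T^{-1/2}). $$
By (\ref{dec}), $S(\nu)^2=T^{-1}\int_0^T(Z_{t+\nu}-Z_t)^2dt+O_P(1/T)$. The Gaussian process $Z_{t+\nu}-Z_t$ has a bounded and integrable spectral density, and hence a square integrable covariance function. So this average has variance $O(1/T)$, and $S(\tilde\nu)^2=V(\alpha,\nu)+O_P(T^{-1/2})$.

The function $V$ is $C^1$ with $\partial_aV<0$. Let $\tilde\alpha$ solve $V(\tilde\alpha,\tilde\nu)=S(\tilde\nu)^2$, with $\tilde\alpha:=1$ if there is no positive solution. The implicit function theorem gives $\tilde\alpha-\alpha=O_P(T^{-1/2})$.

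\emph{The parameters $\mu_i$.} By (\ref{Jloc}) we have $(\tilde\alpha+ik\tilde\lambda)J(k\tilde\lambda)=c_k+O_P(T^{-1/2})$ for $k\ge1$. For some $K$ depending only on the $\varphi_i$, the linear map $(\mu_1,\dots,\mu_p)\mapsto(c_1,\dots,c_K)$ is injective. Applying a left inverse defines $\tilde\mu_1,\dots,\tilde\mu_p$. Finally put $\tilde\mu_0:=\tilde\alpha J(0)$. Since $\E(\int_0^TZ_tdt)^2\le\sigma^2T^{2H}/\alpha^2$, we have $J(0)=\mu_0/\alpha+O_P(T^{H-1})$.
\end{proof}

\section{The consistency of the estimators}

Let $\varepsilon_T\to0$ and $\delta_T\to0$ be positive and satisfy
\begin{equation}\label{rates}
\lambda_0^d\sqrt T\,w_d(\varepsilon_T)\sim\tau,\qquad\sqrt T\,w_0(\delta_T)^2\sim\tau\lambda_0^{-d}w_{-d}(\delta_T).
\end{equation}
With $a_T:=\varepsilon_T$ for ML and $a_T:=\delta_T$ for LS, both relations take the form
\begin{equation}\label{balance}
v_T:=\lambda_0^{2m}Tw_m(a_T)^2\sim\tau\lambda_0^n\sqrt T\,w_n(a_T).
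\end{equation}
The function $w_m^2/w_n$ is regularly varying with index $2\gamma_m-\gamma_n$, which is positive because $\beta>d$. So $a_T$ exists and is unique up to asymptotic equivalence. Proposition \ref{Abel} gives the following orders of magnitude.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
&\varepsilon_T\ \text{(ML)}&\delta_T\ \text{(LS)}\\ \hline
d<\beta<1-d&T^{-1/(2\beta-2d)}&T^{-1/(2\beta-2d)}\\ \hline
\beta=1-d&T^{-1/(2\beta-2d)}&(T/\log T)^{-1/(2\beta-2d)}\\
1-d<\beta<1&T^{-1/(2\beta-2d)}&T^{-1/(4\beta-2)}\\
\beta=1&T^{-1/(2\beta-2d)}&T^{-1/2}/\log T\\
1<\beta<1+d&T^{-1/(2\beta-2d)}&T^{-1/2}\\
\beta=1+d&(T\log T)^{-1/2}&T^{-1/2}\\ \hline
\beta>1+d&T^{-1/2}&T^{-1/2}
\end{array}
\end{equation}

\begin{theorem}\label{Cons}
Under {\rm(P)} we have $\hat\lambda^{ML}-\lambda_0=O_P(\varepsilon_T/T)$ and $\hat\lambda^{LS}-\lambda_0=O_P(\delta_T/T)$.
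\end{theorem}
\begin{proof}
A maximizer $\hat\eta$ of $\M$ satisfies $\M(\hat\eta)\ge\M(0)=0$. The claim is therefore a consequence of Proposition \ref{Tail} below, which in turn rests on Proposition \ref{Sep}.
\end{proof}

\begin{proposition}\label{Sep}
For large $T$ and all $\eta\in E_T$ we have $[\Delta^L_\eta,\Delta^L_\eta]\ge cTw_m(\eta)^2$.
\end{proposition}
\begin{proof}
For $|\eta|\le1$ this is contained in Proposition \ref{Both}(ii). Since $w_m$ is bounded, it remains to show that $[\Delta,\Delta]\ge cT$ for $\Delta=L_\lambda-L_{\lambda'}$ with $\eta=T(\lambda-\lambda')\ge1$.

Let $k_0$ be the smallest positive index with $c_{k_0}\ne0$. If $k\notin\{0,k_0\}$ and $c_k\ne0$, then $k\lambda$ and $k\lambda'$ have distance at least $|k-k_0|\lambda_-$ from $k_0\lambda'$. As $\sum_{k\ne k_0}|c_k|/|k-k_0|<\infty$, we obtain
$$ \frac1T\int_0^T\Delta(t)e^{-ik_0\lambda't}dt=c_{k_0}\Big(\int_0^1e^{ik_0\eta x}dx-1\Big)+O(1/T). $$
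The main term is bounded away from zero for $\eta\ge1$. Thus $\|\Delta\|^2\ge cT$, which is the claim for LS. For ML, (\ref{Riesz}) and Proposition \ref{Dist}(i) give
$$ cT\le\|\Delta\|^2=\langle\Delta,\Delta^*\rangle_{-d}\le C\sqrt T\,[\Delta,\Delta]^{1/2}, $$
and the claim follows as well.
\end{proof}

\begin{proposition}\label{Tail}
Under {\rm(P)} there is $c_*>0$ such that
$$ \lim_{R\to\infty}\liminf_{T\to\infty}\PP\big(\M(\eta)\le-c_*Tw_m(\eta)^2\text{ for all }\eta\in E_T,\ |\eta|\ge Ra_T\big)=1 . $$
\end{proposition}
\begin{proof}
We have $\Delta_\eta^{\tilde L}-\Delta_\eta^L=\sum_i(\tilde\mu_i-\mu_i)\Delta_\eta^{\varphi_i}$. Propositions \ref{Both}(i) and \ref{Sep} therefore show that
\begin{equation}\label{quad}
[\Delta_\eta^{\tilde L},\Delta_\eta^{\tilde L}]=(1+o_P(1))\,[\Delta_\eta^L,\Delta_\eta^L]\quad\text{uniformly on }E_T .
\end{equation}
So for a suitable $c_*$, with probability tending to one, the last term of (\ref{rep}) is at most $-2c_*Tw_m(\eta)^2$ on all of $E_T$.

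Next, $|[\Delta_\eta^{\varphi_i},r]|\le\|\W\Delta_\eta^{\varphi_i}\|_{-d}\|r\|_d$. By Propositions \ref{Both}(i) and \ref{Rep}, the sum of the first two terms of (\ref{rep}) is thus at most $\Xi_TG^*(|\eta|)$, where $\Xi_T=O_P(1)$ and
$$ G^*(b):=\sup_{\eta\in E_T,\,|\eta|\le b}\Big(\sum_i|G_i(\eta)|+\sqrt T\,w_n(\eta)\Big). $$
The Gaussian process $G_i$ vanishes at zero. By (\ref{iso}) and Proposition \ref{Both}(i),
\begin{equation}\label{incr}
\E\big(G_i(\eta)-G_i(\eta')\big)^2\le CTw_n(\eta-\eta')^2 .
\end{equation}
For $|\eta|,|\eta'|\le b\le2$, Potter's bounds show that the right hand side is at most $CTw_n(b)^2(|\eta-\eta'|/b)^{\gamma_n}$. On all of $E_T$, an interval of length $O(T)$, it is at most $CT\min(1,|\eta-\eta'|^{\gamma_n})$. Dudley's entropy bound yields
$$ \E G^*(b)\le C\sqrt T\,w_n(b)\quad(b\le2),\qquad\E G^*(\infty)\le C\sqrt{T\log T}. $$
The second estimate settles the range $|\eta|\ge1$, where $w_m\ge c$.

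Cover the remaining range by the shells $b/2\le|\eta|\le b$ with $b=2^jRa_T\le2$, $j\ge1$. On such a shell $w_m(\eta)\ge cw_m(b)$ by (\ref{q}). For fixed $K$, the probability that $KG^*(b)>c_*Tw_m(\eta)^2$ somewhere on the shell is at most
$$ \frac{CKw_n(b)}{\sqrt T\,w_m(b)^2}\le CK(2^jR)^{-(2\gamma_m-\gamma_n)/2}. $$
Here we used Markov's inequality, (\ref{balance}) and Potter's bounds for $w_m^2/w_n$. The sum over $j$ tends to zero as $R\to\infty$. Since $\limsup_T\PP(\Xi_T>K)\to0$ as $K\to\infty$, the proof is complete.
\end{proof}

\section{The asymptotic distribution of the estimators}

For $0<a\le1$ let $B^a$ be a two-sided fractional Brownian motion with Hurst parameter $a$, where $B^1(u)=uN$ with $N$ standard normal. For $2b>a$ define
$$ U(a,b):=\mathop{\rm argmax}_{u\in\R}\Big(B^a(u)-\frac12|u|^{2b}\Big),\qquad
\zeta(a):=\frac{\int ue^{B^a(u)-|u|^{2a}/2}du}{\int e^{B^a(u)-|u|^{2a}/2}du}. $$
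The maximum is attained because the process tends to $-\infty$. The maximizer is almost surely unique, as it is for every continuous Gaussian process on $\R$ with nondegenerate increments (\cite{KP}, Lemma 2.6).

\begin{theorem}\label{Limit}
Assume {\rm(P)}.
\begin{enumerate}
\item[(i)] If $\beta\le1+d$, or if $\tilde\theta=\theta$, then
$$ \frac T{\varepsilon_T}(\hat\lambda^{ML}-\lambda_0)\tod U(\gamma_d,\gamma_d),\qquad\frac T{\varepsilon_T}(\lambda^*-\lambda_0)\tod\zeta(\gamma_d). $$
\item[(ii)] If $\beta\le1-d$, or if $\tilde\theta=\theta$, then
$$ \frac T{\delta_T}(\hat\lambda^{LS}-\lambda_0)\tod U(\gamma_{-d},\gamma_0). $$
\end{enumerate}
\end{theorem}

In the indicated ranges of $\beta$ the estimation of $\theta$ thus has no effect on the limit. Outside these ranges we claim only the rates of Theorem \ref{Cons} when $\theta$ is estimated.

Before the proof we compare with earlier results. Suppose that $L$ has jumps, that is $\kappa=0$ in (\ref{cusp}), and let $\rho^2$ be the sum of the squared jump sizes in one period. Then (\ref{rates}) is solved by
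\begin{align*}
\varepsilon_T^{2-2H}&=\frac{2\pi\Gamma(2H+1)\Gamma(4-2H)\sin^2(\pi H)\,\sigma^2}{\rho^2\lambda_0^{2H-1}\,T},\\
\delta_T^{2-2H}&=\frac{8\pi\sigma^2}{(2H+1)\rho^2\lambda_0^{2H-1}\,T}.
\end{align*}
Both estimators have the rate $T^{(3-2H)/(2-2H)}$, which is $T^3$ for $H=3/4$. The exponent grows without bound as $H\uparrow1$, whereas the exponent $1-H$ found for $\theta$ in \cite{DFW} tends to zero. The limits are $U(H,\frac12)$ for least squares and $U(1-H,1-H)$ for maximum likelihood, so the two methods see fractional Brownian motions with the complementary Hurst parameters $H$ and $1-H$. Formally putting $H=1/2$ gives the scale $T^{-2}$ and the constant of H\"opfner and Kutoyants \cite{HK}.

For a cusp of order $\kappa<H$ the likelihood has Hurst parameter $\kappa+1-H$. The value $\kappa+1/2$ for the location of a cusp in white noise is due to Chernoyarov, Dachian and Kutoyants \cite{CDK}, who obtain the variables $U(a,a)$ and $\zeta(a)$ by the method of \cite{IH}. Maximizers of fractional Brownian motion with drift also occur for change points of long memory sequences \cite{HoKo}. Rates for locating a singularity of an otherwise unknown function in fractional noise are studied in \cite{Wa} and \cite{Wi}. The passage from estimates on the contrast to rates and limit laws follows the usual scheme for M-estimators (\cite{VW}, Section 3.2). The specific ingredients here are Propositions \ref{Comm}, \ref{Dist} and \ref{Both}.

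\begin{proof}
We use the argmax theorem (\cite{VW}, Theorem 3.2.2): if processes converge in distribution in every $C[-R,R]$ to a continuous process with an almost surely unique maximizer, and if their maximizers are tight, then the maximizers converge in distribution. Tightness is Theorem \ref{Cons}, and the convergence is Proposition \ref{Local} below. This proves the statements on $\hat\lambda^{ML}$ and $\hat\lambda^{LS}$.

In the ML case $v_T\to\tau^2$. With $\ell_T(u):=\exp(\M(\varepsilon_Tu)/\tau^2)$ on $E_T/\varepsilon_T$ we have
$$ \frac T{\varepsilon_T}(\lambda^*-\lambda_0)=\int u\,\ell_T(u)\,du\Big/\int\ell_T(u)\,du . $$
On the event in Proposition \ref{Tail}, Potter's bounds give $\ell_T(u)\le\exp(-c|u|^{\gamma_d})$ for $1\le R\le|u|\le1/\varepsilon_T$. For larger $|u|$ we have $\ell_T(u)\le e^{-cT}$, while $|u|$ is bounded by a power of $T$. So the contributions of $|u|>R$ to both integrals vanish in probability as first $T\to\infty$ and then $R\to\infty$. The integrals over $[-R,R]$ converge jointly by Proposition \ref{Local}, and the limit of the denominator is positive.
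\end{proof}

\begin{proposition}\label{Local}
Assume {\rm(P)}, and that $\beta\le1+n$ or $\tilde\theta=\theta$. Then for every $R$,
$$ v_T^{-1}\M(a_Tu)\tod B^{\gamma_n}(u)-\frac12|u|^{2\gamma_m}\quad\text{in }C[-R,R]. $$
\end{proposition}
\begin{proof}
We treat the three terms of (\ref{rep}). Let $G:=\sum_i\mu_iG_i$. By (\ref{iso}), Proposition \ref{Both}(ii) and (\ref{balance}), for $u\ne u'$,
$$ v_T^{-2}\,\E\big(G(a_Tu)-G(a_Tu')\big)^2\sim\frac{w_n(a_T(u-u'))^2}{w_n(a_T)^2}\longrightarrow|u-u'|^{2\gamma_n}. $$
Since $G$ is centered Gaussian and $G(0)=0$, the finite dimensional distributions converge to those of $B^{\gamma_n}$. By (\ref{incr}) and Potter's bounds, the increments of each $v_T^{-1}G_i(a_T\,\cdot)$ on $[-R,R]$ have variance at most $C_R|u-u'|^{\gamma_n}$. These Gaussian processes are therefore tight. In particular, replacing $\mu_i$ by $\tilde\mu_i$ does not change the limit.

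By (\ref{quad}), Proposition \ref{Both}(ii) and Proposition \ref{Abel}, the third term divided by $v_T$ converges in probability to $-\frac12|u|^{2\gamma_m}$, uniformly on $[-R,R]$.

The second term vanishes if $\tilde\theta=\theta$. In general, by Propositions \ref{Both}(iii) and \ref{Rep}, its supremum over $[-R,R]$ divided by $v_T$ is
$$ O_P\big(T^{-1/2}+w_{n'}(a_T)/w_n(a_T)\big). $$
As $n'<n$, Proposition \ref{Abel} shows that this tends to zero whenever $\beta-n\le1$.
\end{proof}

\section{The optimality of the rates}

In this section we show that no estimator improves on the scale $\varepsilon_T/T$, even if it may use $\theta$. We write $\PP_\lambda$ and $\E_\lambda$ for the model with frequency $\lambda$, and $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{Lower}
Let $\bar\lambda_T$ be any estimators. For $u>0$ and $\lambda_1:=\lambda_0+2u\varepsilon_T/T$ we have
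$$ \liminf_{T\to\infty}\max_{j=0,1}\PP_{\lambda_j}\big(T|\bar\lambda_T-\lambda_j|\ge u\varepsilon_T\big)\ge\Phi\big(-\tfrac12(2u)^{\gamma_d}\big). $$
Moreover,
$$ \lim_{b\downarrow0}\liminf_{T\to\infty}\sup_{|\lambda-\lambda_0|\le b}\frac{T^2}{\varepsilon_T^2}\,\E_\lambda(\bar\lambda_T-\lambda)^2\ge\E\,\zeta(\gamma_d)^2 . $$
\end{theorem}
\begin{proof}
By (\ref{CM}), the log-likelihood ratio of $\PP_{\lambda_1}$ to $\PP_{\lambda_0}$ has the law $\mathcal N(-z_T^2/2,z_T^2)$ under $\PP_{\lambda_0}$, where $z_T=\|(L_{\lambda_1}-L_{\lambda_0})^*\|_{-d}/\tau$. Proposition \ref{Both}(ii) gives $z_T\to(2u)^{\gamma_d}$. By the Neyman--Pearson lemma, the two error probabilities of any test add up to at least $2\Phi(-z_T/2)$. The events $\{T|\bar\lambda_T-\lambda_j|<u\varepsilon_T\}$, $j=0,1$, are disjoint, and the first bound follows.

For the second we use the Bayesian argument of \cite{IH}. The maximal risk on $\Lambda_b:=[\lambda_0-b,\lambda_0+b]$ is at least the Bayes risk for the uniform prior. The Bayes estimator is $\lambda^*$ with $\Lambda=\Lambda_b$ and $\tilde\theta=\theta$. At an interior point $\lambda$ of $\Lambda_b$, the solution of the first relation in (\ref{rates}) is equivalent to $(\lambda_0/\lambda)^{d/\gamma_d}\varepsilon_T$. Theorem \ref{Limit} and Fatou's lemma show that the lower limit of the normalized Bayes risk is at least
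$$ \E\,\zeta(\gamma_d)^2\ \frac1{2b}\int_{\Lambda_b}(\lambda_0/\lambda)^{2d/\gamma_d}d\lambda . $$
Now let $b\downarrow0$.
\end{proof}

The laws $\PP_{\lambda_0}$ and $\PP_{\lambda_1}$ are contiguous, so Theorem \ref{Cons} remains valid under $\PP_{\lambda_1}$. Hence $T/\varepsilon_T$ is the optimal rate. The second bound is the second moment of the limit law of $\lambda^*$ in Theorem \ref{Limit}; convergence of moments is not claimed here.

We can now answer the question of the introduction.

\begin{theorem}\label{Window}
If $|\beta-1|>H-\frac12$, then $\hat\lambda^{LS}-\lambda_0=O_P(\varepsilon_T/T)$ for every $\tilde\theta$ satisfying {\rm(P)}. If $|\beta-1|\le H-\frac12$, then the least squares estimator with known $\theta$ satisfies
$$ \frac T{\varepsilon_T}\,|\hat\lambda^{LS}-\lambda_0|\longrightarrow\infty\quad\text{in probability.} $$
In particular, for singularities of order $\kappa\in[0,1)$ as in {\rm(\ref{cusp})}, this estimator has the optimal rate if and only if $\kappa\notin[1-H,H]$.
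\end{theorem}
\begin{proof}
If $|\beta-1|>d$, then $\delta_T\asymp\varepsilon_T$ by (\ref{table}), and Theorem \ref{Cons} applies. If $|\beta-1|\le d$, the five middle rows of (\ref{table}) show that $\delta_T/\varepsilon_T\to\infty$. In this range $\gamma_{-d}=1$ and $\gamma_0>1/2$, so the limit in Theorem \ref{Limit}(ii) is
$$ U(1,\gamma_0)={\rm sign}(N)\,\big(|N|/\gamma_0\big)^{1/(2\gamma_0-1)}. $$
This variable has no atom at zero, which proves the divergence. The last statement follows from $\beta=\kappa+1/2$.
\end{proof}

The interval can be understood from the Cauchy--Schwarz inequality $w_0^2\le w_dw_{-d}$. By (\ref{rates}), least squares has the optimal rate when both sides have the same order as $\eta\to0$. For $\beta<1-d$ all three sums are carried by the harmonics of order $1/\eta$, and for $\beta>1+d$ they are all carried by the lowest harmonics. In between, the information $w_d^2$ comes from the high harmonics, where fractional noise is weak, while the least squares noise $w_{-d}^2$ is dominated by lower ones. The interval shrinks to a point as $H\downarrow1/2$, and the phenomenon has no counterpart for Brownian noise.

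\end{document}
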